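# Star Augmentation for Minimizing the Kirchhoff Index: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kirchhoff index of a connected graph is the total effective resistance over all pairs of its vertices. Yalamanchili and Bhaskara (2026) proved that one can efficiently add $2k$ edges and come within a factor $O(k)$ of the smallest index attainable with $k$ edges. Their proof is a reduction to $k$-median with penalties. We give a proof that rests on two short lemmas and invokes no other approximation algorithm. It also yields more: the algorithm is deterministic, adds at most $k$ edges, and has ratio $3(k+1)$. The same two lemmas give their second theorem, a $(4+\delta)$-approximation that allows parallel edges, with $4k$ edges in place of $O(k\log(k/\delta))$.

## 1 INTRODUCTION

Two vertices of a network are well connected when many short routes join them, and their *effective resistance* measures this. Summing over all pairs gives the Kirchhoff index $\mathcal K_G$, which is small when the whole graph is well connected. In the *augmentation problem*, we are given a connected, unweighted, undirected graph $G$ and an integer $k\ge1$, and we must choose at most $k$ new edges that make the index as small as possible. We write $G^*$ for an optimally augmented graph.

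The problem goes back to [Ghosh et al., 2008] and is NP-hard [Kooij and Achterberg, 2023]. The main theorem of [Yalamanchili and Bhaskara, 2026a] (Theorem 1 there, stated formally as Theorem 12) gives a randomized polynomial-time algorithm that adds at most $2k$ edges and reaches index at most $(14k+10+\epsilon)\mathcal K_{G^*}$. Its proof samples a center and decomposes the electrical flows of $G^*$ into $k+1$ classes of paths. It then translates to and from $k$-median with penalties in an auxiliary metric, and applies the local search theorem of [Meyerson and Tagiku, 2009]. Our aim is to prove the theorem without these steps.

**Related work.** The closest work is [Yalamanchili and Bhaskara, 2026b]. It uses column subset selection to find a set $S$ whose total resistance to the other vertices is small (an objective studied by [Li et al., 2019]), and then adds a star on $S$. We follow the same plan. That paper obtains index at most $2(1+1/\epsilon)\mathcal K_{G^*}+n(n-1)$ with $2k(1+\epsilon)$ edges on an $n$-vertex graph. This does not imply the theorem above, because $\mathcal K_{G^*}$ can be $O(n)$. [Balic, 2026] shows that adding $k$ edges greedily has unbounded ratio for every $k\geq2$, and notes that approximation within the exact budget was left open.

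Our rule for choosing $S$ is volume sampling [Deshpande et al., 2006], derandomized as in [Deshpande and Rademacher, 2010] and analyzed with the symmetric polynomial estimate of [Guruswami and Sinop, 2012]. For Laplacians, this distribution describes the roots of a random spanning forest [Avena and Gaudillière, 2013], and [Fornace and Lindsey, 2025] also derive spectral bounds by determinantal sampling. Lemma 3 below is therefore a known argument, which we prove in full in the form we need.

### 1.1 Our Results and Techniques

Our first result contains the main theorem of [Yalamanchili and Bhaskara, 2026a], with half as many edges and a smaller ratio.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a connected, unweighted, undirected graph $G$ and a budget $k$, finds a set $F$ of at most $k$ new edges with*
$$\mathcal K_{G\cup F}\le 3(k+1)\,\mathcal K_{G^*}.$$

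The proof splits a vector of vertex potentials into a part that vanishes on $S$ and a part that is harmonic outside $S$. The choice of $S$ controls the first part (Lemma 3). The second part takes its extreme values on $S$, so on this part no edge of $G^*$ can carry more than twice the energy of a star on $S$. Lemma 4 adds the two contributions. The splitting is classical. The new step is to compare the star with $G^*$ on the harmonic part alone, which avoids an additive error.

Putting weights on the star improves the comparison to a constant.

**Theorem 2.** *For every $\delta>0$, there is a deterministic polynomial-time algorithm that finds a multiset $F$ of at most $4k$ edges with*
$$\mathcal K_{G+F}\le(4+\delta)\,\mathcal K_{G^*}.$$

Here $G+F$ may have parallel edges. The same is allowed in Theorem 2 of [Yalamanchili and Bhaskara, 2026a], which reaches this ratio with $O(k\log(k/\delta))$ edges by means of a supermodularity theorem of [Shan et al., 2018]. Theorem 1 uses no parallel edges.

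## 2 PRELIMINARIES

Let $G=(V,E)$ have $n\ge2$ vertices, and let $F_{\rm opt}$ be the set of at most $k$ edges added in $G^*$. For a connected graph $H$ on $V$ with edge weights $c_{uv}\geq 0$, let $\mathcal L_H$ be its Laplacian, with eigenvalues $0=\lambda_1(H)<\lambda_2(H)\le\dots\le\lambda_n(H)$. The *energy* of $x\in\mathbb R^V$ and the Kirchhoff index are
$$\mathcal E_H(x)=x^\top\mathcal L_Hx=\sum_{\{u,v\}}c_{uv}(x_u-x_v)^2,\qquad \mathcal K_H=n\operatorname{Tr}(\mathcal L_H^\dagger)=n\sum_{i=2}^n\frac1{\lambda_i(H)}.$$

We write $\mathcal L_G[S]$ for $\mathcal L_G$ with the rows and columns in $S$ deleted. It is positive definite when $S\neq\emptyset$. For $S=V$ we take $\operatorname{Tr}(\mathcal L_G[S]^{-1})=0$. We need three textbook facts.

**Variational formula.** If $A$ is positive semidefinite and $b$ lies in its range, then completing the square gives
$$b^\top A^\dagger b=\max_x\,\bigl(2b^\top x-x^\top Ax\bigr).\tag{1}$$

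**Interlacing.** The matrix $\mathcal L_{G^*}-\mathcal L_G$ has rank at most $k$, so $\lambda_i(G^*)\le\lambda_{i+k}(G)$ for $i\le n-k$ [Horn and Johnson, 2012, Section 4.3]. Put $\mu_i=1/\lambda_{i+1}(G)$ for $1\le i\le n-1$. Taking reciprocals and summing gives
$$\sum_{i>k}\mu_i\le\frac{\mathcal K_{G^*}}n.\tag{2}$$

**Harmonic extension.** Let $S\ne\emptyset$. A vector $h$ is *harmonic off $S$* if $(\mathcal L_Gh)_v=0$ for all $v\notin S$. Any values on $S$ extend to a unique such vector, namely
$$h_v=\sum_{t\in S}a_{vt}h_t,\tag{3}$$
where $a_{vt}$ is the probability that a random walk in $G$ started at $v$ first meets $S$ at $t$ [Doyle and Snell, 1984]. In particular, $h$ attains its maximum and its minimum on $S$.

## 3 APPROXIMATION USING A STAR

This section proves Theorem 1.

**Algorithm Outline.** For a parameter $m\ge k$, we choose $m+1$ vertices one at a time and join them by a star. Theorem 1 uses $m=k$, and Theorem 2 uses $m=2k$. If $m+1\geq n$, we take every vertex. Otherwise the choice is guided by a potential $\Psi$, defined for $|S|\le m+1$ by
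$$p_S(x)=\det(\mathcal L_G[S]+xI),\qquad \Psi(S)=\frac{p_S^{(j+1)}(0)}{p_S^{(j)}(0)},\quad\text{where } j=m+1-|S|.$$
Superscripts denote derivatives. The denominator is positive, because $j\le\deg p_S$ and every coefficient of $p_S$ is positive, apart from the constant term of $p_\emptyset$.

**Algorithm 1** Star Augmentation

```
Input: Graph G = (V, E), parameter m
if m + 1 ≥ n then S ← V
else
    S ← ∅
    repeat m + 1 times:
        add to S a vertex v ∉ S that minimizes Ψ(S ∪ {v})
Let s be any vertex of S
Output: S, s, and F = { {s,t} : t ∈ S, t ≠ s } \ E
```

The first lemma bounds the cost that would remain if all of $S$ were merged into one grounded vertex.

**Lemma 3** (Choice of Centers)**.** *The set $S$ returned by Algorithm 1 satisfies*
$$n\operatorname{Tr}(\mathcal L_G[S]^{-1})\le\frac{m+2}{m+1-k}\,\mathcal K_{G^*}.$$

*Proof.* Assume $m+1<n$, since otherwise the left side is zero. For any set $S$, differentiating the determinant gives
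$$p_S'=\sum_{v\notin S}p_{S\cup\{v\}}.$$
So when $|S|\le m$, the numerator of $\Psi(S)$ is the sum of the numerators of the $\Psi(S\cup\{v\})$, and the same holds for the denominators. Hence some $v$ has $\Psi(S\cup\{v\})\le\Psi(S)$, and the algorithm never increases $\Psi$. The final set has $j=0$, so it satisfies
$$\operatorname{Tr}(\mathcal L_G[S]^{-1})=\frac{p_S'(0)}{p_S(0)}=\Psi(S)\le\Psi(\emptyset).$$

Let $\sigma_r$ be the $r$th elementary symmetric polynomial in $\mu_1,\dots,\mu_{n-1}$. Since $p_\emptyset(x)$ is a constant multiple of $x\prod_i(1+\mu_ix)=\sum_r\sigma_rx^{r+1}$, we have
$$\Psi(\emptyset)=(m+2)\,\frac{\sigma_{m+1}}{\sigma_m}.$$
Each monomial of $\sigma_{m+1}$ has at least $m+1-k$ indices greater than $k$, and it appears once for each of them in the expansion of $\sigma_m\sum_{i>k}\mu_i$. Thus $(m+1-k)\,\sigma_{m+1}\le\sigma_m\sum_{i>k}\mu_i$, and (2) finishes the proof. □

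The second lemma shows that, after paying this cost, we need to compete with $G^*$ only on harmonic vectors.

**Lemma 4** (Harmonic Comparison)**.** *Let $S\neq\emptyset$ and $\alpha>0$, and let $H$ be obtained from $G$ by adding edges of nonnegative weight with both ends in $S$. If $\mathcal E_{G^*}(h)\le\alpha\,\mathcal E_H(h)$ for every $h$ that is harmonic off $S$, then*
$$\mathcal K_H\le\alpha\,\mathcal K_{G^*}+n\operatorname{Tr}(\mathcal L_G[S]^{-1}).$$

*Proof.* Write any $x\in\mathbb R^V$ as $h+z$, where $h$ is harmonic off $S$ and $z$ vanishes on $S$. The matrices $\mathcal L_H$ and $\mathcal L_G$ have the same rows outside $S$. Therefore $z^\top\mathcal L_Hh=0$, and
$$\mathcal E_H(x)=\mathcal E_H(h)+\mathcal E_G(z)\ \ge\ \tfrac1\alpha\,\mathcal E_{G^*}(h)+\mathcal E_G(z).$$
Let $Z$ be $\mathcal L_G[S]^{-1}$, padded with zero rows and columns on $S$. For any $b\perp\mathbf 1$, two applications of (1) give
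$$2b^\top x-\mathcal E_H(x)\le\Bigl(2b^\top h-\tfrac1\alpha\mathcal E_{G^*}(h)\Bigr)+\Bigl(2b^\top z-\mathcal E_G(z)\Bigr)\le\alpha\,b^\top\mathcal L_{G^*}^\dagger b+b^\top Zb.$$
By (1), the maximum of the left side over $x$ is $b^\top\mathcal L_H^\dagger b$. Sum over $b$ in an orthonormal basis of $\mathbf 1^\perp$. Since $Z\succeq0$, we obtain $\operatorname{Tr}(\mathcal L_H^\dagger)\le\alpha\operatorname{Tr}(\mathcal L_{G^*}^\dagger)+\operatorname{Tr}(Z)$. Multiplying by $n$ gives the claim. □

**Running time of Algorithm 1.** The algorithm computes at most $(m+1)n$ characteristic polynomials of submatrices of the integer matrix $\mathcal L_G$. It therefore runs in polynomial time in exact arithmetic, as the theorem requires. We do not claim that it is as fast as the clustering algorithm of [Yalamanchili and Bhaskara, 2026a].

*Proof of Theorem 1.* Run Algorithm 1 with $m=k$, and let $H=G\cup F$. Then $|F|\le k$, and $H$ contains every edge from $s$ to the rest of $S$.

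Let $h$ be harmonic off $S$. Its maximum and minimum are attained at vertices $t,t'\in S$, which are joined in $H$ by a path with at most two edges. By Cauchy–Schwarz along this path, every $\{u,v\}\in F_{\rm opt}$ satisfies
$$(h_u-h_v)^2\le(h_t-h_{t'})^2\le2\,\mathcal E_H(h).$$
It follows that
$$\mathcal E_{G^*}(h)\le\mathcal E_G(h)+2k\,\mathcal E_H(h)\le(2k+1)\,\mathcal E_H(h).$$
Lemmas 4 and 3 now give
$$\mathcal K_H\le(2k+1)\,\mathcal K_{G^*}+(k+2)\,\mathcal K_{G^*}=3(k+1)\,\mathcal K_{G^*}.\qquad\square$$

## 4 CONSTANT FACTOR APPROXIMATION

The last display loses a factor of order $k$ in each of its two terms. Taking $m=2k$ lowers the factor in Lemma 3 to $2$, and weighting the star lowers the factor in Lemma 4 to $2$. This will prove Theorem 2.

**Algorithm Outline.** Take $S$ and $s$ from Algorithm 1 with $m=2k$. For weights $w_t\ge0$ indexed by $t\in S\setminus\{s\}$, let $H_w$ be $G$ with an additional edge $\{s,t\}$ of weight $w_t$ for each $t$. We optimize the weights and round them up.

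**Algorithm 2** Weighted Star Augmentation

```
Input: Graph G = (V, E), parameters k, δ
S, s ← Algorithm 1 with m = 2k
Find w that minimizes K(H_w) over { w ≥ 0, Σ w_t ≤ 2k },
    up to a factor 1 + δ/4
Output: F, consisting of ⌈w_t⌉ copies of {s,t} for each t ∈ S \ {s}
```

The minimization is the convex program of [Ghosh et al., 2008], restricted to the star. Its objective $n\operatorname{Tr}\bigl((\mathcal L_{H_w}+\frac1n\mathbf 1\mathbf 1^\top)^{-1}\bigr)-n$ is convex in $w$, has an exactly computable value and gradient, and lies between $1/(n+2k)$ and $n^3$ on the feasible simplex. The ellipsoid method [Grötschel et al., 1988] thus reaches the required accuracy in time polynomial in $n$, $k$ and $\log(1/\delta)$.

The unrestricted relaxation has a large integrality gap [Yalamanchili and Bhaskara, 2026a, Theorem 15]. The restricted one has at most $2k$ variables, so rounding all of them up costs at most $2k$ extra edges.

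*Proof of Theorem 2.* We first exhibit a feasible $w$ with $\mathcal K_{H_w}\le4\mathcal K_{G^*}$. As in Lemma 13 of [Yalamanchili and Bhaskara, 2026a], we reroute each optimal edge through $s$. We then move its endpoints into $S$ using (3).

Let $d_v$ be the number of edges of $F_{\rm opt}$ at $v$, and put $w_t=\sum_vd_va_{vt}$. Then $\sum_tw_t\le\sum_vd_v\le2k$. For $h$ harmonic off $S$,
$$\sum_{\{u,v\}\in F_{\rm opt}}(h_u-h_v)^2\le2\sum_{v\in V}d_v(h_v-h_s)^2\le2\sum_{t\in S\setminus\{s\}}w_t(h_t-h_s)^2.$$
The first step uses $(y-y')^2\le2y^2+2y'^2$, and the second is Jensen's inequality applied to (3). Hence $\mathcal E_{G^*}(h)\le2\,\mathcal E_{H_w}(h)$, and Lemmas 4 and 3 give
$$\mathcal K_{H_w}\le2\,\mathcal K_{G^*}+\frac{2k+2}{k+1}\,\mathcal K_{G^*}=4\,\mathcal K_{G^*}.$$

The weights found by Algorithm 2 therefore have objective value at most $(4+\delta)\mathcal K_{G^*}$. Rounding them up cannot decrease any Laplacian eigenvalue, so it cannot increase the index. Finally, $|F|\le2k+(|S|-1)\le4k$. □

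## 5 CONCLUSION

Both approximation theorems of [Yalamanchili and Bhaskara, 2026a] follow, with fewer edges, from choosing centers by volume sampling and comparing energies on harmonic vectors. The argument gives ratio $O(k)$ within the budget, and a constant ratio with $4k$ edges that may be parallel. It leaves open whether a constant ratio can be achieved with only $k$ edges.

## References

[Avena and Gaudillière, 2013] Avena, L. and Gaudillière, A. (2013). Random spanning forests, Markov matrix spectra and well distributed points. *arXiv:1310.1723*.

[Balic, 2026] Balic, N. (2026). Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. *arXiv:2612.14559*.

[Deshpande and Rademacher, 2010] Deshpande, A. and Rademacher, L. (2010). Efficient volume sampling for row/column subset selection. In *Proceedings of FOCS*, pages 329–338.

[Deshpande et al., 2006] Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247.

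[Doyle and Snell, 1984] Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

[Fornace and Lindsey, 2025] Fornace, M. and Lindsey, M. (2025). An approximation theory for Markov chain compression. *arXiv:2506.22918*.

[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. (2008). Minimizing effective resistance of a graph. *SIAM Review*, 50(1):37–66.

[Grötschel et al., 1988] Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[Guruswami and Sinop, 2012] Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *Proceedings of SODA*, pages 1207–1214.

[Horn and Johnson, 2012] Horn, R. A. and Johnson, C. R. (2012). *Matrix Analysis*, second edition. Cambridge University Press.

[Kooij and Achterberg, 2023] Kooij, R. E. and Achterberg, M. A. (2023). Minimizing the effective graph resistance by adding links is NP-hard. *Operations Research Letters*, 51(6):601–604.

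[Li et al., 2019] Li, H., Peng, R., Shan, L., Yi, Y., and Zhang, Z. (2019). Current flow group closeness centrality for complex networks. In *Proceedings of WWW*. arXiv:1802.02556.

[Meyerson and Tagiku, 2009] Meyerson, A. and Tagiku, B. (2009). Minimizing average shortest path distances via shortcut edge addition. In *Proceedings of APPROX*, pages 272–285.

[Shan et al., 2018] Shan, L., Yi, Y., and Zhang, Z. (2018). Improving information centrality of a node in complex networks by adding edges. In *Proceedings of IJCAI*, pages 3535–3541.

[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. (2026). Clustering-based edge augmentation for minimizing the Kirchhoff index. In *Proceedings of AISTATS*, PMLR 300:3745–3753.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. (2026). Graph augmentation for minimizing effective resistances using column subset selection. *arXiv:2612.12105*.
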